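# Identifiability of Deep Stochastic Neural Networks without Genericity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic neural network (StoNet) adds Gaussian noise to every unit and uses its last hidden layer as a sufficient reduction of the input. This reduction describes the data only if the data determine it. We prove that they do. For the tanh activation, the law of the input and output determines the depth, widths, weights, biases and noise levels, up to permutations and sign changes of hidden units. The only condition on the networks is that every unit is connected. The input and output may both be scalar, the layers may be arbitrarily wide, and the weights may be sparse, tied or of low rank. Units may even be exact copies of one another, which destroys identifiability in deterministic networks. As consequences, we determine the central subspace of a StoNet and show that over-parameterized maximum likelihood recovers its architecture and parameters at a polynomial rate. Under an explicit condition on the biases, we also find the least dimension of a smooth sufficient reduction, and show that the Fisher information is nonsingular exactly when the network has no symmetry.

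## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a simpler variable $Z$ without losing information about a response $Y\in\mathbb R^q$:

$$Y\perp\!\!\!\perp X\mid Z. \tag{1}$$

In the linear setting $Z=B^TX$, and the target is the central subspace, the smallest column space of a matrix $B$ satisfying (1) [2, 3]. In the nonlinear setting $Z$ is a general function of $X$, and the target is the central $\sigma$-field [4]. Neural methods for these problems include [5, 6, 7, 8]. Condition (1) alone does not specify a representation: it survives any injective transformation of $Z$, and a flexible decoder can undo that transformation.

Liang, Sun and Liang [1] proposed the StoNet in response to this difficulty. Each of its layers is a linear regression with Gaussian errors on the activations of the preceding layer. The layers form a Markov chain, so the last hidden layer satisfies (1). They argued that the simple form of the last regression avoids the identifiability problem of other deep methods, and supported this with an experiment. They also raised the problem of choosing the depth and widths so that the reduction is not larger than necessary.

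The identifiability itself was left unproved. The consistency theory of [1] concerns vanishing noise and assumes a unique population maximizer. Kim, Sun and Liang [9] also use the StoNet as a small-noise surrogate, to study feature learning. Fang and Liang [10] identify a causal functional in a related model while allowing the latent variable to be non-unique. These results leave open whether two StoNets with different hidden layers can generate the same data.

We show that connected tanh StoNets cannot. The idea is as follows. Because of the noise, the conditional density of $Y$ is an entire function of the input. Its growth along imaginary directions is governed by residues at the poles of the first-layer activations. Residues at different poles may have the same growth rate and may cancel. However, they are values of one entire function of subexponential growth, and this allows us to separate them. A linear relation among networks then forces a combination of networks with one layer fewer to grow too slowly, which is impossible by induction.

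**Our contribution** has three parts. (i) We prove identifiability of all connected tanh StoNets, across all architectures and with unknown noise levels. More strongly, their conditional densities are linearly independent. (ii) We deduce that the StoNet reduction is determined by the data, and compute the central subspace. Under a condition on the biases, we also compute the least dimension of a smooth sufficient reduction. (iii) We prove that maximum likelihood recovers the architecture and, under the same condition, characterize the networks with nonsingular Fisher information.

**Other related works.** Sigmoidal units with Gaussian pre-activation noise go back at least to Frey [11]. For deterministic tanh networks, identifiability was proved by Sussmann [12] for one hidden layer and by Fefferman [13] for deep networks under genericity conditions. Vlačić and Bölcskei [14] obtained the definitive result, for irreducible networks. Irreducibility excludes duplicated units and cannot be dropped there. Recent work treats finite samples [15] and generic ReLU networks [16]. Fukumizu [17] characterized nonsingular Fisher information for deterministic networks with one hidden layer.

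The idea of using the complex poles of tanh comes from [13, 14]. Those proofs locate singularities of the network function, whereas our functions have no singularities. For deep latent variable models, the identifiability theorems in [18, 19, 20] rely on injectivity conditions or on latent variables having sufficiently many children. They do not apply when arbitrarily many continuous latent variables feed one scalar output.

## 2 Identifiability of the StoNet

We first define the model, then state the main theorem, and then apply it to SDR. All proofs are in the supplementary material.

### 2.1 The StoNet

A StoNet with $h$ hidden layers and widths $d_0=p,\ d_1,\dots,d_h,\ d_{h+1}=q$ is given by

$$U_0=X,\qquad Y_l=b_l+w_lU_{l-1}+e_l\quad(1\le l\le h+1),\qquad U_l=\tanh(Y_l)\quad (1\le l\le h), \tag{2}$$

with output $Y=Y_{h+1}$. The errors $e_{l,j}\sim N(0,\sigma_{l,j}^2)$ have $\sigma_{l,j}>0$ and are independent of each other and of $X$. This is the regression model of [1] with the tanh activation, except that each unit may have its own noise level. The logistic activation reduces to it by an affine change of parameters.

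The parameter $\theta$ consists of the architecture, weights, biases and noise levels. We write $f_\theta(x,\eta)$ for the density of $Y$ at $\eta$ given $X=x$.

A *relabelling* permutes the units within each hidden layer and changes the signs of some of them. Changing the sign of a unit negates its bias, its incoming weights and its outgoing weights. Inputs and outputs are never relabelled. A relabelling does not change $f_\theta$. Two networks are *equivalent* if a relabelling maps one to the other. An *automorphism* of $\theta$ is a relabelling that maps $\theta$ to itself.

### 2.2 The StoNet as an Identifiable Model

**Assumption A1.** (i) None of $w_1,\dots,w_{h+1}$ has a zero row. (ii) None of $w_2,\dots,w_{h+1}$ has a zero column.

**Assumption A2.** $X$ has a Lebesgue density that is positive on some nonempty open set.

We call a network *connected* if it satisfies A1. This means that every hidden or output unit lies on a path of nonzero weights from an input to an output. Condition (ii) is necessary, since a unit with no outgoing weight has no effect on $Y$. Condition (i) excludes units that emit pure noise. The matrix $w_1$ may have zero columns, so irrelevant predictors are allowed.

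**Theorem 2.1.** *Suppose A2 holds, and consider connected StoNets with $p\ge1$ inputs and $q\ge1$ outputs, of arbitrary depths and widths.*

*(i) Two such networks give the same law of $(X,Y)$ if and only if they are equivalent.*

*(ii) If $\theta_1,\dots,\theta_K$ are pairwise inequivalent, then $f_{\theta_1},\dots,f_{\theta_K}$ are linearly independent on $O\times\mathbb R^q$ for every nonempty open $O\subset\mathbb R^p$.*

Neither network in (i) needs to be generic or of minimal size. Part (ii) shows that finite mixtures of connected StoNets are identifiable as well.

The *core* of a network is obtained by deleting all hidden units that have no path of nonzero weights to an output. If the network satisfies A1(i), its core is connected and has the same depth and the same density. Thus such a network can reproduce a smaller connected one only by disconnecting its surplus units from the output. It cannot split a unit into copies or let surplus units cancel.

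### 2.3 Sufficient Dimension Reduction via an Identified StoNet

Two of our further results use the following condition.

**Assumption A3.** If two hidden units in the same layer, not necessarily distinct, have the same noise level $\sigma$ and biases $b,b'$, then neither of the numbers $(b\pm b')/(2\sigma^2)$ is a nonzero integer.

This condition does not restrict the weights. It holds for almost all biases, and also when all biases are zero. Section 4.2 explains its origin.

**Theorem 2.2.** *Suppose $(X,Y)$ is generated by a connected StoNet and A2 holds.*

*(i) Every connected StoNet that generates this law gives the same joint law of $(X,Y_1,\dots,Y_h,Y)$, up to a signed permutation of each hidden layer. In particular, the reduction $Y_h$ and its dimension are identified.*

*(ii) The central subspace of $Y$ given $X$ exists and equals the row space of $w_1$.*

*(iii) If A3 also holds, the least $m$ for which some $C^1$ map $R:\mathbb R^p\to\mathbb R^m$ satisfies $Y\perp\!\!\!\perp X\mid R(X)$ is $\operatorname{rank}(w_1)$.*

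Part (i) establishes the identifiability proposed in [1], for every hidden layer. Part (iii) shows that the randomness of $Y_h$ is essential to its sufficiency. If $d_h<\operatorname{rank}(w_1)$, then $Y_h$ satisfies (1), but neither $\mathbb E(Y_h\mid X)$ nor the noise-free forward pass does.

## 3 A Likelihood Method for Recovering the StoNet

### 3.1 The Estimator

Suppose we have $n$ independent observations from a connected StoNet $\theta^*$. Let $\Theta$ be a finite union of compact parameter sets, each belonging to one architecture. We require that every member of $\Theta$ satisfies A1(i), and that some member has a core equivalent to $\theta^*$. For example, $\Theta$ may contain wide networks of several depths, with bounded biases and with row norms and noise levels in a compact subinterval of $(0,\infty)$.

Let $\hat\theta_n$ maximize the observed log-likelihood over $\Theta$. Set to zero all weights of $\hat\theta_n$ with absolute value below $1/\log n$, and let $\tilde\theta_n$ be the core of the result.

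### 3.2 Convergence Analysis

**Theorem 3.1.** *Suppose $X$ is bounded and A2 holds. With probability tending to one, $\tilde\theta_n$ has the depth and widths of $\theta^*$ and, after relabelling, the same pattern of zero weights. With this relabelling, $\|\tilde\theta_n-\theta^*\|=O_P(n^{-\kappa})$ for some $\kappa>0$.*

The exponent may depend on $\theta^*$ and $\Theta$. In particular, the dimension of the reduction need not be known in advance.

For the next result, let $I(\theta)$ be the Fisher information for all weights, biases and noise levels of the architecture of $\theta$.

**Theorem 3.2.** *Suppose $X$ is bounded, A2 holds, and $\theta^*$ satisfies A1 and A3. Then $I(\theta^*)$ is nonsingular if and only if $\theta^*$ has no automorphism other than the identity.*

*In that case, let $\Theta$ be a compact set of connected networks with the architecture of $\theta^*$, closed under relabelling and containing $\theta^*$ in its interior. The relabelling of $\hat\theta_n$ nearest to $\theta^*$ satisfies*

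$$\sqrt n\,(\hat\theta_n-\theta^*)\Rightarrow N\big(0,I(\theta^*)^{-1}\big).$$

## 4 Examples

### 4.1 Networks That Only the Noise Distinguishes

Take $p=q=1$, two hidden layers of width $d$, zero biases and unit noise levels. Let all entries of $w_1$ and $w_3$ equal one. Let $w_2$ be the biadjacency matrix of a $k$-regular bipartite graph, with $k\ge1$. Without hidden noise, every such graph gives the same function $d\tanh(k\tanh x)$. With noise, Theorem 2.1 says that the law of the two scalars $(X,Y)$ determines the graph up to isomorphism.

For a second example, let $Y$ be the difference of the outputs of two copies of a connected StoNet, with the same input and independent noises. Then $\mathbb E(Y\mid X)=0$, but all parameters of the combined network are identified.

### 4.2 The Role of Assumption A3

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The identity

$$(1-\tanh z)\,\phi_\sigma(z-m-2\sigma^2)=e^{-2m-2\sigma^2}(1+\tanh z)\,\phi_\sigma(z-m) \tag{3}$$

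underlies a known recursion for the logistic-normal integral [21]. Suppose two first-layer units, with activations $V$ and $V'$, differ only in having biases $b+2\sigma^2$ and $b$. By (3) and antisymmetry,

$$\mathbb E\big[(1-V)(1+V')(V-V')\mid X,Y\big]=0.$$

A3 excludes such relations among polynomials in the activations. Theorems 2.1 and 3.1 hold even when these relations are present.

## 5 Conclusion

We have shown that Gaussian noise in every unit makes connected tanh networks identifiable, with no exceptional parameters. The hidden layers of such a StoNet are therefore determined by the distribution it generates, and they can be estimated without knowing the architecture.

The results concern continuous responses and fixed positive noise levels. The rates are not uniform as the noise vanishes, and they concern a global maximizer of the likelihood. We do not treat the ReLU activation, logit outputs or pure-noise units. We also do not know whether A3 can be removed from Theorems 2.2(iii) and 3.2.

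---

# Supplementary Material

Section S1 proves three analytic lemmas. Section S2 proves Theorem 2.1, Section S3 proves Theorem 2.2, and Section S4 proves Theorems 3.1 and 3.2.

*Notations.* The imaginary unit is $\mathrm i$. For complex vectors, $z\cdot z'=\sum_jz_jz_j'$ and $z^2=z\cdot z$. Products such as $\sigma z$, and the functions $\tanh$ and $\coth$, act coordinatewise.

Let $\mathcal M_d$ be the ring of functions $x^n\tilde g(1/x_1,\dots,1/x_d)$, where $n$ is a multi-index and $\tilde g$ is holomorphic near $0$. It contains the polynomials. Each member has polynomial growth and a Laurent expansion on some region $\{\min_j|x_j|>r_0\}$. A Laurent monomial is *positive* if all of its $d$ exponents are at least one.

A holomorphic function is *subexponential* if it is $O(e^{\varepsilon|z|})$ as $|z|\to\infty$ for every $\varepsilon>0$. Finally, put

$$\Lambda(\sigma)=\{(2n+1)\pi/(2\sigma):n=0,1,2,\dots\}.$$

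The poles of $\tanh(\sigma z)$ in the upper half-plane form the set $\mathrm i\Lambda(\sigma)$. For a vector $\sigma$, put $\Lambda(\sigma)=\prod_j\Lambda(\sigma_j)$.

## S1 Analytic Lemmas

### S1.1 Separation of Exponentials

The first lemma uses the classical continuation of power series with holomorphic coefficients, due to Leau, Wigert, Le Roy and Lindelöf; see [22].

**Lemma S1.** *Let $f_1,\dots,f_K$ be subexponential on $\{z\in\mathbb C:|z|>r_0\}$.*

*(a) Let $\rho_1,\dots,\rho_K$ be distinct nonzero complex numbers and let $\rho>0$. If $\sum_k\rho_k^nf_k(n)=O(\rho^n)$ as the integer $n\to+\infty$, then $f_k\equiv0$ whenever $|\rho_k|>\rho$.*

*(b) Let $\lambda_1,\dots,\lambda_K$ be distinct complex numbers. If $\sum_ke^{\lambda_kt}f_k(t)=O(e^{-St})$ as $t\to+\infty$, then $f_k\equiv0$ whenever $\operatorname{Re}\lambda_k>-S$.*

*Proof.* Consider one subexponential function $f(z)=\sum_{m\in\mathbb Z}a_mz^m$, and define

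$$L_+(\zeta)=\sum_{m\ge0}m!\,a_m\zeta^{-m-1},\qquad L_-(\tau)=\sum_{m\ge0}a_{-m-1}\frac{\tau^m}{m!}.$$

By Cauchy's estimates, $L_+$ is holomorphic for $\zeta\ne0$, and $L_-$ is entire and $O(e^{(r_0+1)|\tau|})$. Fix an integer $n_0>r_0+1$. For $n\ge n_0$ and any $\varepsilon>0$,

$$f(n)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varepsilon}L_+(\zeta)e^{n\zeta}\,d\zeta+\int_0^\infty L_-(\tau)e^{-n\tau}\,d\tau .$$

Hence, for $|s|<e^{-\varepsilon}$,

$$\Gamma_f(s):=\sum_{n\ge n_0}f(n)s^n=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varepsilon}L_+(\zeta)\frac{(se^\zeta)^{n_0}}{1-se^\zeta}\,d\zeta+\int_1^\infty L_-(\log r)\frac{(s/r)^{n_0}}{r-s}\,dr .$$

Shrinking $\varepsilon$ continues the first term to $\mathbb C\setminus\{1\}$. Near $s=1$ it differs from $L_+(-\log s)$ by a holomorphic function, as one sees by moving the circle across $\zeta=-\log s$. The second term is holomorphic off $[1,\infty)$ and has jump $2\pi\mathrm iL_-(\log s)$ across $(1,\infty)$.

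Thus $\Gamma_f$ continues to $\mathbb C\setminus[1,\infty)$. Suppose it is also regular at $1$. Then the jump vanishes near $1$, so $L_-\equiv0$. The singularity of $L_+$ at $0$ is then removable, so $L_+\equiv0$. We conclude that $\Gamma_f$ is singular at $1$ unless $f\equiv0$.

For (a), discard the zero functions and choose $k$ with $|\rho_k|$ maximal. If $|\rho_k|>\rho$, the sum $\sum_m\Gamma_{f_m}(\rho_ms)$ is regular at $s=1/\rho_k$. So is each term with $m\ne k$, because $\rho_m/\rho_k\notin[1,\infty)$. This forces $f_k\equiv0$, a contradiction.

For (b), apply (a) along $t=\tau n$, with $\tau>0$ chosen so that the numbers $e^{\lambda_k\tau}$ are distinct. ∎

### S1.2 Separation of Residues with Equal Growth

A *block* $T$ consists of a dimension $d\ge0$, vectors $\alpha,\sigma\in(0,\infty)^d$ and $c\in\mathbb R^d$, and a subexponential entire function $E$ on $\mathbb C^d$. For $s\ge0$, define the finite sum

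$$D_T(s)=\sum_{v\in\Lambda(\sigma):\ \alpha\cdot v=s}e^{|v|^2/2+\mathrm ic\cdot v}E(v).$$

If $d=0$, then $E$ is a constant and $D_T(s)=E\,\mathbf 1\{s=0\}$. The next lemma replaces one lattice coordinate by a free complex variable.

**Lemma S2.** *Suppose a finite nonempty family of blocks of positive dimensions satisfies $\sum_TD_T(s)=0$ for all $s\ge0$. Let $a$ be the smallest entry $\alpha_j$ in the family. Let $\varsigma$ be the largest $\sigma_j$ among the coordinates with $\alpha_j=a$, and put $v^*=\pi/(2\varsigma)$.*

*Fix $\zeta\in\mathbb C$. For each pair $(T,j)$ with $(\alpha_j,\sigma_j)=(a,\varsigma)$, form a block $T_j$ by deleting coordinate $j$ and using the function $e^{\mathrm ic_jv^*}E|_{v_j=\zeta}$. Then $\sum_{(T,j)}D_{T_j}(s')=0$ for all $s'\ge0$.*

*Proof.* Fix $s'\ge0$. Let $\Delta>0$ be a common multiple of all spacings $\pi/\sigma_j$ for which $\sigma_j/\varsigma$ is rational. For large integers $n$, put

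$$N=n\Delta,\qquad \ell=N+v^*+s'/a,\qquad M=4+2s'/a.$$

We examine the relation $\sum_TD_T(a\ell)=0$.

Every $v$ in this relation has $\sum_jv_j\le\ell$. There are polynomially many such points, and $|E(v)|\le Ce^{\ell/2}$ at each of them. If $\max_jv_j\le\ell-M$, then $|v|^2\le\ell(\ell-M)$. These points therefore contribute in total

$$O\big(e^{\ell^2/2-(M/2-1)\ell}\big)=O\big(e^{N^2/2+(v^*-1)N}\big). \tag{S1}$$

Every other point has a coordinate $v_j>\ell-M$. For large $n$, this $j$ is unique and $\alpha_j=a$. Denote deletion of coordinate $j$ by a prime. Then $\alpha'\cdot v'<aM$ and

$$v_j=N+\mu,\qquad \mu=v^*+(s'-\alpha'\cdot v')/a .$$

The triples $(T,j,v')$ with $\alpha_j=a$ and $\alpha'\cdot v'<aM$ form a finite set independent of $n$. A triple contributes exactly when $N+\mu\in\Lambda(\sigma_j)$. If $\sigma_j/\varsigma$ is irrational, this happens for at most one $n$. Otherwise it happens either for all large $n$ or for none. Call the triple *active* if it contributes for all large $n$.

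An active triple contributes $e^{N^2/2}\rho^nf(n)$, where

$$\rho=e^{\Delta(\mu+\mathrm ic_j)},\qquad f(z)=e^{\mu^2/2+\mathrm ic_j\mu+|v'|^2/2+\mathrm ic'\cdot v'}\,E\big|_{v_j=\Delta z+\mu}(v').$$

The function $f$ is entire and subexponential. By (S1), the sum of $\rho^nf(n)$ over the active triples is $O(e^{\Delta(v^*-1)n})$. Collect equal values of $\rho$, apply Lemma S1(a), and add the resulting identities with $|\rho|=e^{\Delta v^*}$. It follows that the sum of $f$ over the active triples with $\mu=v^*$ vanishes on $\mathbb C$.

The condition $\mu=v^*$ means $\alpha'\cdot v'=s'$, which implies $\alpha'\cdot v'<aM$. Such a triple is active exactly when $v^*\in\Lambda(\sigma_j)$. Since $\sigma_j\le\varsigma$, this means $\sigma_j=\varsigma$. Evaluating the identity at $z=(\zeta-v^*)/\Delta$ proves the lemma. ∎

### S1.3 Removal of One Layer

Fix $A>0$ and a finite nonempty set of indices $k$. For each $k$, let $\alpha^k,\sigma^k\in(0,\infty)^{d_k}$ and $c^k\in\mathbb R^{d_k}$, with $|\alpha^k|^2=A$. Let $H_k$ be entire on $\mathbb C^{d_k}$, and let $g_k\in\mathcal M_1$. For $x\in\mathbb C$, put

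$$F_k(x)=(2\pi)^{-d_k/2}\int_{\mathbb R^{d_k}}H_k(\tanh\sigma^kz)\,e^{-(z-c^k-\alpha^kx)^2/2}\,dz. \tag{S2}$$

Given $a,\varsigma\in(0,\infty)^d$, a *match* is a pair $(k,\nu)$ such that $d_k=d$ and the permutation $\nu$ reorders $(\alpha^k,\sigma^k)$ into $(a,\varsigma)$. Write $c^{k,\nu}$ and $H_{k,\nu}$ for the correspondingly reordered vector and function. Define $\chi_c\in\mathcal M_d$ by

$$\chi_c(y)=e^{-|c|^2/2+\mathrm ic\cdot v^*}e^{c\cdot\omega},\qquad v_j^*=\frac{\pi}{2\varsigma_j},\qquad \omega_j=\frac{\operatorname{artanh}(1/y_j)}{\varsigma_j}.$$

**Lemma S3.** *(a) Each $e^{-At^2/2}F_k(\mathrm it)$ decays exponentially as $t\to+\infty$.*

*(b) There are vectors $a,\varsigma$, depending only on the $\alpha^k$ and $\sigma^k$ and admitting at least one match, with the following property. Suppose that for some $\delta>0$,*

$$\sum_kg_k(\mathrm it)F_k(\mathrm it)=O\big(e^{(A-\delta)t^2/2}\big),\qquad t\to+\infty .$$

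*Then for every real $x_0$ in a common domain $\{|x|>r_0\}$ of the $g_k$, the Laurent expansion of*

$$G(y)=\sum_{\text{matches }(k,\nu)}g_k(x_0)\,\chi_{c^{k,\nu}}(y)\,H_{k,\nu}(y)$$

*contains no positive monomial.*

*Proof.* We first suppress $k$. Define

$$B(\xi)=(2\pi)^{-d/2}e^{-|c|^2/2}\oint H(\coth\sigma\omega)\,e^{c\cdot\omega-\omega^2/2+\xi\cdot\omega}\,d\omega,$$

where the integral is over a product of small positively oriented circles around $0$. The radii can be arbitrarily small, so $B$ is entire and subexponential.

We claim that for every $S>0$ and $x=\mathrm it$, as $t\to+\infty$,

$$e^{Ax^2/2}F(x)=\sum_{v\in\Lambda(\sigma):\ \alpha\cdot v\le S}e^{-(\alpha\cdot v+\mathrm i\alpha\cdot c)t}\,e^{|v|^2/2+\mathrm ic\cdot v}B(\alpha x-\mathrm iv)+O(e^{-St}). \tag{S3}$$

The left side equals

$$(2\pi)^{-d/2}e^{-|c|^2/2-x\alpha\cdot c}\int H(\tanh\sigma z)\,e^{-z^2/2+c\cdot z+x\alpha\cdot z}\,dz.$$

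Move the $j$th contour to a height $L_j>S/\alpha_j$ that is a multiple of $\pi/\sigma_j$. This adds a small circle around each pole crossed. The move is valid because $H(\tanh\sigma z)$ is bounded away from the poles and the Gaussian factor decays horizontally.

All contours now lie in the upper half-plane, and $|e^{x\alpha\cdot z}|=e^{-t\alpha\cdot\operatorname{Im}z}$. Hence every product of contours containing a line contributes $O(e^{-St})$. On a product of circles, substitute $z=\mathrm iv+\omega$, so that $\tanh\sigma z=\coth\sigma\omega$. This gives the term displayed in (S3). The finitely many such terms with $\alpha\cdot v>S$ are absorbed in the error. This proves (S3). Taking $S$ small enough that the sum is empty proves (a).

For (b), multiply (S3) by $g_k(x)$ and sum over $k$. By the hypothesis, the left side decays faster than every exponential. Collect equal exponents and apply Lemma S1(b), with $S$ arbitrarily large. The coefficient of each exponential vanishes identically in $x$. Add the coefficients whose exponent has real part $-s$, and set $x=x_0$. We obtain $\sum_kD_{T_k}(s)=0$ for every $s$, where $T_k$ has data $\alpha^k,\sigma^k,c^k$ and

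$$E_k(v)=g_k(x_0)B_k(\alpha^kx_0-\mathrm iv).$$

Apply Lemma S2 repeatedly, with arbitrary values $\zeta_1,\zeta_2,\dots$. We keep blocks even when their function is zero. The successive choices $(a_j,\varsigma_j)$ then depend only on the $\alpha^k$ and $\sigma^k$. At each stage the family is nonempty and all its blocks have the same value of $|\alpha|^2$. They therefore reach dimension zero together, after some number $d$ of steps.

The final blocks are indexed by the matches. Their relation at $s'=0$ is

$$\sum_{(k,\nu)}g_k(x_0)\,e^{\mathrm ic^{k,\nu}\cdot v^*}B_{k,\nu}(ax_0-\mathrm i\zeta)=0\qquad(\zeta\in\mathbb C^d).$$

Equivalently, $\oint G(\coth\varsigma\omega)\,e^{-\omega^2/2+\xi\cdot\omega}\,d\omega=0$ for all $\xi\in\mathbb C^d$. Differentiating in $\xi$ and summing Taylor series gives

$$\oint G(\coth\varsigma\omega)\,\psi(\omega)\,d\omega=0$$

for every $\psi$ holomorphic near $0$. The functions $1/y_j=\tanh\varsigma_j\omega_j$ are local coordinates at $0$. Take $\psi(\omega)\,d\omega=\prod_jy_j^{-m_j}\,d(1/y_j)$ with $m_j\ge0$. This shows that the coefficient of $\prod_jy_j^{m_j+1}$ in $G$ is zero. ∎

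## S2 Proof of Theorem 2.1

We prove a stronger statement that is suited to induction and is also used for the other theorems. Networks of depth $h=0$ are allowed in this section.

### S2.1 Decorated Densities

Write $U=(U_1,\dots,U_h)$. A *decoration* of $\theta$ is a polynomial $P$ in $(U,\eta)$ whose coefficients are functions of $x$ belonging to $\mathcal M_p$. Define $f_\theta[P](x,\eta)$ by multiplying the joint conditional density of $(Y_1,\dots,Y_h,Y)$ by $P$, setting $Y=\eta$, and integrating out the hidden variables. For real $x$,

$$f_\theta[P](x,\eta)=f_\theta(x,\eta)\,\mathbb E[P\mid X=x,\,Y=\eta].$$

The defining integral also makes sense for complex $x$. It is entire in $x$ when the coefficients of $P$ are polynomials.

A relabelling acts on $U$ by a signed permutation, and so carries $P$ to a decoration of the relabelled network. This preserves $f_\theta[P]$. Call $P$ *invariant* if every automorphism of $\theta$ fixes it.

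Put

$$Q_\theta(u)=\sum_j(w_1u)_j^2/\sigma_{1,j}^2,\qquad u\in\mathbb R^p.$$

For real $z$ we have $|\phi_\sigma(z-m)|=\phi_\sigma(z-\operatorname{Re}m)\,e^{(\operatorname{Im}m)^2/(2\sigma^2)}$. Hence, for fixed $\eta$ and sufficiently large $\min_j|x_j|$,

$$|f_\theta[P](x,\eta)|\le C(1+|x|)^C\,e^{Q_\theta(\operatorname{Im}x)/2}. \tag{S4}$$

*Restriction to a line.* For $u\in\mathbb R^p$, let $\theta^u$ be the network with scalar input obtained by replacing $w_1$ with $w_1u$. Restrict a decoration by replacing each coefficient $g(x)$ with $g(xu)$, where $x$ is now scalar. Note that $Q_{\theta^u}(1)=Q_\theta(u)$. For a given finite family of decorated networks, almost every $u$ has nonzero coordinates and satisfies the following.

- Connected networks remain connected, since only finitely many hyperplanes must be avoided.
- A relabelling maps $\theta_k^u$ to $\theta_m^u$ only if it maps $\theta_k$ to $\theta_m$. Each of the finitely many relabellings excludes at most a proper subspace. Thus inequivalence and automorphism groups are preserved.
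- Nonzero decorations remain nonzero. The terms of highest total degree in a nonzero $g\in\mathcal M_p$ form a Laurent polynomial, and it suffices to avoid its zeros.

We call such a direction $u$ *admissible*.

**Lemma S4.** *Let $G(y,\eta)=\sum_kf_{\vartheta_k}[P_k](y,\eta)$ be a finite sum, where each $\vartheta_k$ has $d$ inputs and its first weight matrix has no zero column. Put $Q=\max_kQ_{\vartheta_k}$. Suppose that for every $\eta$, the Laurent expansion of $G(\cdot,\eta)$ has no positive monomial. Then for every $u$ in some nonempty open subset of $\mathbb R^d$, there is $\delta>0$ such that*

$$G(\mathrm itu,\eta)=O\big(e^{(Q(u)-\delta)t^2/2}\big)\quad\text{for every }\eta.$$

*Proof.* Let $\Pi_j$ retain the Laurent monomials whose exponent in $y_j$ is at most zero. For a fixed large $r_1$ and $|y_j|>r_1$,

$$\Pi_jG(y)=\frac1{2\pi}\int_0^{2\pi}\frac{G(y_1,\dots,r_1e^{\mathrm i\varphi},\dots,y_d)}{1-r_1e^{\mathrm i\varphi}/y_j}\,d\varphi .$$

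The hypothesis says that $\prod_j(\mathrm{id}-\Pi_j)G=0$. Thus $G$ is a signed sum of the functions $\prod_{j\in J}\Pi_jG$ over nonempty sets $J$.

Let $u$ have nonzero coordinates, and let $u^J$ be $u$ with the coordinates in $J$ set to zero. In the integral for $\prod_{j\in J}\Pi_jG$ at $\mathrm itu$, the argument of $G$ has imaginary part $tu^J+O(1)$. By (S4), this integral is $O(e^{Q(u^J)t^2/2+Ct})$.

It remains to find an open set on which $Q(u^J)<Q(u)$ for all nonempty $J$. Each $Q_{\vartheta_k}$ is strictly convex in each single coordinate, because the corresponding column is nonzero. Hence every maximizer of $Q$ on $[-1,1]^d$ is a vertex. If $u$ is a maximizer, no $u^J$ is a vertex, so the strict inequalities hold. They persist in a neighborhood of $u$. ∎

### S2.2 A Growth Bound for Combinations of Networks

We say that a family of networks satisfies A3 *jointly* if the condition in A3 holds for any two hidden units with the same layer index, taken from any members of the family.

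**Proposition S1.** *Let $\theta_1,\dots,\theta_K$, with $K\ge1$, be pairwise inequivalent connected networks with scalar input and $q$ outputs. Let $P_k$ be a nonzero invariant decoration of $\theta_k$. Assume that either*

*(a) no $P_k$ involves $U$ or $\eta$, or*

*(b) the networks satisfy A3 jointly.*

*Put $A=\max_kQ_{\theta_k}(1)$. Then there is no $\delta>0$ such that, for every $\eta$,*

$$\sum_kf_{\theta_k}[P_k](\mathrm it,\eta)=O\big(e^{(A-\delta)t^2/2}\big),\qquad t\to+\infty. \tag{S5}$$

*Proof.* We use induction on the largest depth. Suppose (S5) holds. By (S4), after decreasing $\delta$ we may discard all networks with $Q_{\theta_k}(1)<A$. By changing signs, we may assume that the entries of $w_1$ are positive in every network of positive depth.

For such a network, put $\sigma=(\sigma_{1,j})_j$, $\alpha=w_1/\sigma$ and $c=b_1/\sigma$. Let $\theta^+$ be the network formed by layers $2,\dots,h+1$, with $U_1$ as its input. It is connected, and its first weight matrix has no zero column. If $U_1^nP^+$ is a monomial, with $P^+$ not involving $U_1$, then $f_\theta[U_1^nP^+](\cdot,\eta)$ has the form (S2) with

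$$H(y)=y^nf_{\theta^+}[P^+](y,\eta). \tag{S6}$$

*Case 1: some remaining network has depth zero.* This case includes the base of the induction. Multiply (S5) by $e^{-At^2/2}$. By Lemma S3(a), the terms of positive depth decay exponentially. The sum of the terms of depth zero therefore does too.

For depth zero,

$$f_{\theta_k}(x,\eta)=e^{-Ax^2/2}\,C_k(\eta)\,e^{\lambda_k(\eta)x}$$

with $\lambda_k(\eta)$ real. Collecting equal exponents and applying Lemma S1(b) gives

$$\sum_{k:\ \text{depth }0}P_k(x,\eta)f_{\theta_k}(x,\eta)=0$$

for all large $|x|$ and all $\eta$. At a sufficiently large real $x$, the polynomials $P_k(x,\cdot)$ are nonzero and the Gaussian densities $f_{\theta_k}(x,\cdot)$ are distinct. This is impossible: on a generic line in $\eta$, the exponents differ by nonconstant polynomials, so one term dominates at infinity.

*Case 2: all remaining networks have positive depth.* Choose a large real $x_0$ at which all nonzero coefficients of the $P_k$ are defined and nonzero. Expand the decorations into monomials and apply Lemma S3(b), using (S6). The vectors $a,\varsigma$ do not depend on $\eta$. For every $\eta$, we find that

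$$G(y,\eta)=\sum_{\text{matches }(k,\nu)}\chi_{c^{k,\nu}}(y)\,f_{\theta_{k,\nu}^+}\big[P_{k,\nu}|_{x=x_0,\ U_1=y}\big](y,\eta)$$

has no positive monomial. Here $\theta_{k,\nu}$ and $P_{k,\nu}$ result from reordering the first layer by $\nu$.

Choose one representative $\vartheta$ of each equivalence class among the networks $\theta_{k,\nu}^+$. Rewrite each term by averaging over all relabellings from $\theta_{k,\nu}^+$ to its representative. This gives

$$G=\sum_\vartheta f_\vartheta[P_\vartheta],$$

where each $P_\vartheta$ is an invariant decoration of $\vartheta$. We claim that every $P_\vartheta$ is nonzero.

Fix $\vartheta$ and a vector $c$ that occurs with it. Each corresponding term comes from a relabelling of some $\theta_k$ onto one fixed network. That network has first-layer weights $a\varsigma$, biases $c\varsigma$ and noise levels $\varsigma$, followed by $\vartheta$. Only one $k$ can occur, because the $\theta_k$ are inequivalent. Any two of these relabellings differ by an automorphism of $\theta_k$, so they carry $P_k$ to the same decoration. Consequently,

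$$P_\vartheta=\sum_cn_c\,\chi_c(y)\,\tilde P_c, \tag{S7}$$

where the vectors $c$ are distinct and $n_c>0$. Each $\tilde P_c$ is a nonzero polynomial in $y$, the activations of $\vartheta$, and $\eta$.

Under (a), the $\tilde P_c$ are constants. Distinct exponentials $e^{c\cdot\omega}$ are linearly independent, so (S7) is nonzero.

Under (b), suppose (S7) vanishes. Substitute $y=\coth\varsigma\omega$ and continue the identity in $\omega$ to the complement of the poles. The translation $\omega_j\mapsto\omega_j+\mathrm i\pi/\varsigma_j$ fixes $\tilde P_c$ and multiplies $e^{c\cdot\omega}$ by $e^{\mathrm i\pi c_j/\varsigma_j}$. Now $c_j\varsigma_j$ is, up to sign, the bias of a first-layer unit with noise level $\varsigma_j$. By A3, distinct vectors $c$ give distinct vectors of multipliers. The summands of (S7) are thus nonzero joint eigenfunctions of the translations with distinct eigenvalues. They are linearly independent, a contradiction. This proves the claim.

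Apply Lemma S4, and choose an admissible direction $u$ in the open set it provides. The networks $\vartheta^u$ are connected and pairwise inequivalent, and their restricted decorations are nonzero and invariant. They inherit (a) or (b), and their largest depth is smaller. By Lemma S4 they satisfy (S5), with $Q(u)$ in place of $A$. This contradicts the induction hypothesis. ∎

**Corollary S1.** *Let $\theta_1,\dots,\theta_K$, with $K\ge1$, be pairwise inequivalent connected networks with $p$ inputs and $q$ outputs. Let the $P_k$ be nonzero invariant polynomials in $(x,U,\eta)$, and assume (a) or (b). Then for every nonempty open $O\subset\mathbb R^p$, the sum $\sum_kf_{\theta_k}[P_k]$ is not almost everywhere zero on $O\times\mathbb R^q$.*

*Proof.* The sum is continuous, and entire in $x$. If it vanished almost everywhere on $O\times\mathbb R^q$, it would vanish on $\mathbb C^p\times\mathbb R^q$. Restricting it to an admissible direction would contradict Proposition S1. ∎

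Theorem 2.1(ii) is Corollary S1 with constant $P_k$. If two networks give the same law of $(X,Y)$, their densities agree almost everywhere on $O\times\mathbb R^q$, where $O$ is the open set in A2. By (ii), they are equivalent. The converse is immediate, and Theorem 2.1 is proved. ∎

## S3 Proof of Theorem 2.2

### S3.1 Derivatives of the Density

Here we index all hidden and output units by a single letter. Thus $U_j$ is the activation of hidden unit $j$, and $w_{mj}$ is the weight from $j$ to $m$. For an input $m$, put $U_m=x_m$.

With the hidden noises held fixed, the activations are smooth functions of the biases, the weights and $x$. Moreover $f_\theta=\mathbb E\,\Phi$, where $\Phi$ is the Gaussian density of the output given the last hidden layer. By the chain rule, $\beta_j:=\partial_{b_j}\log\Phi$ is the polynomial defined by

$$\beta_j=\frac{\eta_j-b_j-\sum_mw_{jm}U_m}{\sigma_j^2}\quad(j\text{ an output}),\qquad \beta_j=(1-U_j^2)\sum_mw_{mj}\beta_m\quad(j\text{ hidden}).$$

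The heat equation gives $\partial_{\sigma_j}f_\theta=\sigma_j\partial_{b_j}^2f_\theta$. Therefore

$$\partial_{b_j}f_\theta=f_\theta[\beta_j],\qquad \partial_{w_{jm}}f_\theta=f_\theta[U_m\beta_j],\qquad \partial_{\sigma_j}f_\theta=f_\theta\big[\sigma_j(\beta_j^2+\partial_{b_j}\beta_j)\big]. \tag{S8}$$

Both $\beta_j$ and $\partial_{b_j}\beta_j$ are polynomials of degree at most one in $\eta$.

Let $\bar\beta_j$ be the part of $\beta_j$ that is homogeneous of degree one in $\eta$. For an output, $\bar\beta_j=\eta_j/\sigma_j^2$. For a hidden unit,

$$\bar\beta_j=(1-U_j^2)\sum_mw_{mj}\bar\beta_m. \tag{S9}$$

The sum in (S9) involves only $\eta$ and the activations of later layers.

In a connected network, these sums are nonzero and the $\bar\beta_j$ in each layer are linearly independent. This follows by induction from the output. Independence in the next layer and A1(ii) make the sum nonzero. The variable $U_j$ then occurs in $\bar\beta_j$ and in no other $\bar\beta$ of that layer.

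### S3.2 Proof of the Theorem

Part (i) follows from Theorem 2.1(i).

For the other parts, suppose that $R$ is $C^1$ and $Y\perp\!\!\!\perp X\mid R(X)$. For each $\eta$, the variable $f_\theta(X,\eta)$ is then almost surely a function of $R(X)$. The open set in A2 contains a nonempty open set $O'$ on which $R$ has constant rank and is a projection in suitable $C^1$ coordinates. By Fubini's theorem and continuity, $f_\theta(\cdot,\eta)$ is locally constant on the fibers of this projection. Hence

$$\ker DR(x)\subset\ker D_xf_\theta(x,\eta)\qquad(x\in O',\ \eta\in\mathbb R^q). \tag{S10}$$

*(ii)* Clearly $w_1X$ is sufficient. Suppose $B^TX$ is sufficient and $B^Tu=0$. By (S10) and analyticity, $f_\theta(x+tu,\eta)=f_\theta(x,\eta)$ for all $x,t,\eta$. By Theorem 2.1, the networks obtained by replacing the first bias vector $b_1$ with $b_1+tw_1u$ are all equivalent. An equivalence class is finite, so $w_1u=0$. Thus the column space of $B$ contains the row space of $w_1$.

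*(iii)* Put $r=\operatorname{rank}(w_1)$. A linear map attains $m=r$. For the lower bound, choose $u_1,\dots,u_r$ such that the vectors $w_1u_s$ are linearly independent. Then

$$\partial_{u_s}f_\theta=f_\theta[P_s],\qquad P_s=\sum_{j\text{ in layer }1}(w_1u_s)_j\,\beta_j .$$

The polynomials $P_1,\dots,P_r$ are linearly independent by Section S3.1. They are invariant, because a relabelling acts on $(w_1u_s)_j$ and on $\beta_j$ by the same signed permutation.

Let $\theta^{(r)}$ consist of $r$ copies of $\theta$, with a common input, independent noises and separate outputs $\eta^1,\dots,\eta^r$. It satisfies A1 and A3. Expanding the determinant gives

$$\det\big(\partial_{u_s}f_\theta(x,\eta^k)\big)_{s,k}=f_{\theta^{(r)}}[P],\qquad P=\det\big(P_s(U^k,\eta^k)\big)_{s,k},$$

where $U^k$ denotes the activations of copy $k$. The polynomial $P$ is nonzero because the $P_s$ are linearly independent. An automorphism of $\theta^{(r)}$ fixes the outputs, so by connectedness it preserves each copy. Hence $P$ is invariant.

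By Corollary S1, the determinant is nonzero for some $x\in O'$ and some $\eta^1,\dots,\eta^r$. Now (S10) gives $m\ge\operatorname{rank}DR(x)\ge r$. ∎

## S4 Proofs of Theorem 3.1 and Theorem 3.2

### S4.1 Proof of Theorem 3.1

We use two standard results.

- A class of square-integrable functions, indexed by a bounded subset of a Euclidean space and Lipschitz in the index with a square-integrable Lipschitz constant, is Donsker [24, Example 19.7].
- If $D$ is real analytic on an open set and has a nonempty zero set $\mathcal Z$ there, then on each compact subset $\operatorname{dist}(\theta,\mathcal Z)^\gamma\le C|D(\theta)|$ for some $\gamma,C>0$ [23].

Since $X$ and the activations are bounded, (S8) and the Gaussian form of the output give

$$|\log f_\theta(X,Y)|+\|\nabla_\theta\log f_\theta(X,Y)\|\le C(1+|Y|^2) \tag{S11}$$

on the convex hull of the part of $\Theta$ in each architecture. The response has Gaussian tails. By the first result, the average log-likelihood therefore differs from its mean by $O_P(n^{-1/2})$, uniformly on $\Theta$. Some member of $\Theta$ has density $f_{\theta^*}$. It follows that the Kullback–Leibler divergence of the fitted law from the true law is $O_P(n^{-1/2})$.

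Put

$$D(\theta)=\mathbb E\int\big(f_\theta(X,\eta)-f_{\theta^*}(X,\eta)\big)^2\,d\eta .$$

The densities are uniformly bounded on $\Theta$. Thus $D$ is at most a constant times the squared Hellinger distance, which is at most the divergence. Hence $D(\hat\theta_n)=O_P(n^{-1/2})$.

Fix an architecture, and consider the open set of its parameters that satisfy A1(i). The function $D$ is real analytic there. Indeed, in a complex neighborhood of any such parameter, the conditional means of all units are bounded and each $\operatorname{Re}\sigma_j^{-2}$ is bounded below by a positive constant. The joint density of the hidden and output variables is therefore holomorphic in $\theta$ and has a fixed Gaussian majorant.

By Theorem 2.1, the zero set $\mathcal Z$ of $D$ consists exactly of the networks whose core is equivalent to $\theta^*$. If $\mathcal Z$ is empty, then $D$ is bounded below on the corresponding part of $\Theta$, so this architecture is selected with probability tending to zero. For the remaining architectures, the second result gives networks $\theta_n^\circ\in\mathcal Z$ with

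$$\|\hat\theta_n-\theta_n^\circ\|=O_P(n^{-\kappa})$$

for some $\kappa>0$.

In $\theta_n^\circ$, every weight from a unit outside the core to a core unit or an output is zero. The weights of the core are those of $\theta^*$, up to relabelling. With probability tending to one, the threshold $1/\log n$ exceeds every estimation error and is less than half the smallest nonzero absolute weight of $\theta^*$.

On this event, thresholding removes all weights from the surplus units to the core and the outputs. Within the core, it retains exactly the nonzero weights. Thus $\tilde\theta_n$ has the asserted architecture and zero pattern, and its error is at most $\|\hat\theta_n-\theta_n^\circ\|$. ∎

### S4.2 Proof of Theorem 3.2

Suppose $\theta^*$ has a nontrivial automorphism $\gamma$. It acts linearly and nontrivially on the parameter space, and $f_{\gamma\theta}=f_\theta$. Choose a direction $\tau$ with $\gamma\tau\ne\tau$. The derivative of $f_\theta$ at $\theta^*$ in the direction $\gamma\tau-\tau$ vanishes, so $I(\theta^*)$ is singular.

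Conversely, suppose the only automorphism is the identity, and let $\tau^TI(\theta^*)\tau=0$. By (S8),

$$f_{\theta^*}[P_\tau]=0,\qquad P_\tau=\sum_j\Big(\tau_{b_j}+\sum_m\tau_{w_{jm}}U_m\Big)\beta_j+\sum_j\tau_{\sigma_j}\sigma_j\big(\beta_j^2+\partial_{b_j}\beta_j\big),$$

almost everywhere on $O\times\mathbb R^q$, where $O$ is the open set in A2. Every decoration is now invariant, so Corollary S1 gives $P_\tau=0$ as a polynomial.

The part of $P_\tau$ of degree two in $\eta$ is $\sum_j\tau_{\sigma_j}\sigma_j\bar\beta_j^2$. Suppose some hidden unit has $\tau_{\sigma_j}\ne0$, and take one in the earliest such layer. By (S9), the variable $U_j$ occurs in its term and in no other, which is impossible. The remaining terms are multiples of the distinct monomials $\eta_j^2$. Hence all $\tau_{\sigma_j}$ vanish.

The part of degree one is now $\sum_j(\tau_{b_j}+\sum_m\tau_{w_{jm}}U_m)\bar\beta_j$. Suppose the factor in parentheses is nonzero for some hidden unit, and take such a unit $j$ in the earliest such layer. By (S9), its term has degree two in $U_j$, while every other term has degree at most one. This is impossible. The remaining terms involve distinct variables $\eta_j$, so they vanish too. Hence $\tau=0$, and $I(\theta^*)$ is nonsingular.

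For asymptotic normality we use [24, Theorem 5.39]. It states that a consistent maximum likelihood estimator is asymptotically normal, with covariance equal to the inverse information, at an interior point where three conditions hold: the model is differentiable in quadratic mean, the log-density is locally Lipschitz with a square-integrable constant, and the information is nonsingular.

The density is positive and smooth in $\theta$, and its information is continuous by (S11) and the Gaussian majorant. This gives differentiability in quadratic mean [24, Lemma 7.6]. The Lipschitz condition follows from (S11). Finally, in the architecture of $\theta^*$, the set $\mathcal Z$ of Section S4.1 is just the equivalence class of $\theta^*$. The nearest relabelling of $\hat\theta_n$ is therefore a consistent maximum likelihood estimator, and the result follows. ∎
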